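\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Rat}{\mathcal R}
\title{Batch Complexity of Certifying Product Targets:\\
Exact Cost Penalties and Precision Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much feedback is needed to certify a vanishing product of
$r$ centered Bernoulli means efficiently, at precision $g$ and risk $e^{-L}$.
The known policies that are efficient at all polynomial precisions use at
least order $\log(1/g)$ pilot rounds. We show that $r$ batches attain the
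optimal order of cost at every precision, and that $r-1$ do not. At fixed
risk, $B<r$ batches incur a worst-case cost ratio of exact order
$g^{-\chi_B}$, for an explicit rational exponent $\chi_B$. When $k$ pilot
batches are followed by a frozen sampling plan and unrestricted sequential
stopping, the optimal worst-case ratio converges to an integer. For
$g=L^{-b}$, we identify it as a step function of $b$ at every point except
its jumps. Its last step is $\max\{1,r-k\}$. In particular, for $r\ge3$ a
single fixed pilot can be efficient if $b<r/(r-2)$, and no such pilot is
efficient if $b>r/(r-2)$. The batch upper bounds hold for every polynomial of
degree $r$, so the product has the largest batch exponent in its degree.
\end{abstract}

\section{Introduction}
Reference observations are often ordered in bulk, and each new order must wait
for the previous one to be read. The number of orders can then matter as much
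as the total bill. We study this tradeoff in the certification model of
\citet{ssf}. An auditor buys observations from $r$ Bernoulli tickets and must
certify a target driven by the product of their centered means. At
\emph{cancellation}, where the product is zero, the optimal high-confidence
cost is $(1+o(1))L/D$. Here $e^{-L}$ is the risk, and the information rate $D$
depends on the unknown means and on the precision $g$.

\citet{ssf} show that one particular fixed pilot costs asymptotically at least
twice this benchmark, with two tickets and $g=1/L$. They restore efficiency
with pilots that double in size until a trigger fires, which takes at least
order $\log(1/g)$ rounds. It is natural to ask whether the factor two is a
defect of that pilot or the price of limited feedback, and how many rounds are
really needed.

With two tickets it is a defect: a better fixed pilot is efficient at every
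precision. With more tickets there is an unavoidable price. A pilot must be
affordable at the cheapest instance still compatible with the data. Such a
pilot may reveal only one factor, leaving the others hidden at finer scales.
This can happen repeatedly, but it cannot continue once the factors are
exhausted.

Three results make this precise.
First, every polynomial of degree $r$ can be estimated in $r$ batches at a
constant multiple of its instance-optimal sequential cost, with no logarithmic
loss (Theorem~\ref{thm:poly}).
Second, the product needs all $r$ batches, and at fixed risk we find the exact
order of the penalty for each smaller number (Theorem~\ref{thm:batch}).
Third, we find the exact price of $k$ pilot batches when the main stage may
stop sequentially but may not change its sampling plan
(Theorem~\ref{thm:pilot}). For $k<r$ and $g=L^{-b}$, the best worst-case ratio
to $L/D$ takes the limiting values
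\[
 1,\ 2,\ \ldots,\ r-k
\]
in turn, as $b$ passes explicit rational thresholds. The same finite
recursion gives these thresholds and the batch exponents.

\paragraph{Reading guide.}
Section~\ref{sec:model} defines the two feedback restrictions and works
through three tickets. Section~\ref{sec:scale} gives the sampling rule behind
all the upper bounds. Section~\ref{sec:batch} constructs the hard instances,
and Section~\ref{sec:pilot} proves the integer law. Two stopping-time
estimates are deferred to Appendix~\ref{app:stop}.

\paragraph{Closest earlier work.}
The model and the benchmark are due to \citet{ssf}, who also compute $D$ when
the factors vanish at different polynomial rates. We use three of their
results, restated as Propositions~\ref{prop:source} and~\ref{prop:region}.
Their Theorem B.1 gives a sufficient regime for their fixed pilot, which reads
$b<1/3$ at a fixed instance with one fair ticket. Their Proposition 7.1 is a
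lower bound for that policy alone. Our lower bounds cover all policies with a
given amount of feedback.

At a fixed parameter, three stages are known to be asymptotically efficient
for fixed-width estimation \citep{hall,lohr} and for best-arm identification
\citep{jin}. \citet{benkamra} give a three-stage design for a product of
fixed positive proportions. Our guarantees are uniform over parameters that
move with the precision, and three stages then fail for $r\ge4$.
For uniform guarantees in pure exploration, \citet{tuynman} give a general
algorithm whose batch count is logarithmic in the range of instance
complexities. They prove nearly matching lower bounds for best-arm and
thresholding problems, extending \citet{tao}. Here the complexity $1/D$ ranges
from $g^{-2/r}$ to $g^{-2}$, yet the batch count is bounded.
\citet{peng} find sharp round tradeoffs for a minimax problem on a Cartesian
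product of actions, which is a different experiment.

Several proof ideas are borrowed. Local moduli are a standard benchmark for
estimating functionals \citep[see][]{donoho}. Nested instances, each costing
one more round, appear in \citet{tao} and \citet{tuynman}. Our chains of
decreasing slopes resemble those in the analysis of Newton's method for
piecewise-linear functions \citep{radzik}. Averaging over an unknown scale is
familiar from search games \citep{gal}. The new elements are the sampling
rule, the matching hard instances, and the resulting exponents and thresholds.

\section{Experiment, benchmark, and feedback limits}
\label{sec:model}
\subsection{Observable model and information at cancellation}
Fix $r\ge2$, costs $c_j>0$, $0\le\rho<1/2$ and $0<a<1$. A query to ticket $j$
costs $c_j$ and returns an independent sign with mean $\mu_j\in[-1,1]$. The
ticket is \emph{fair} if $\mu_j=0$. The target is
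\[
 F=\eta P(\mu)+\eta',\qquad P(\mu)=\prod_{j=1}^r\mu_j,
\]
where the gate parameters $\eta\in[\rho,1-\rho]$ and $\eta'\in[-\rho,\rho]$ do
not affect the data. The requested accuracy is $\varepsilon=\rho+(1-\rho)g$
and the risk is $\delta=e^{-L}<1/4$. An auditor may randomize through an
independent seed. It is \emph{honest} if, for every $\mu$ and every gate, the
probability of returning $\widehat F$ with $|\widehat F-F|>\varepsilon$ is at
most $\delta$. Its total expenditure is $C$.

We use two consequences of the gate model. The answer zero is accurate for all
gates when $|P(\mu)|\le g$. Also, taking an extreme gate shows that an honest
auditor satisfies
\begin{equation}\label{eq:honest}
 \Pp_x(\text{return},\,\widehat F\le0)\le\delta\ \text{ if }P(x)>g,\qquad
 \Pp_x(\text{return},\,\widehat F>0)\le\delta\ \text{ if }P(x)<-g.
\end{equation}

Let $\Theta_0=\{\mu\in[-a,a]^r:P(\mu)=0\}$. Norms are maximum norms. The
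letter $K$ denotes positive constants that may change between occurrences.
They depend on the fixed data and on the number of batches, but not on $g$,
$\delta$, $\mu$ or the auditor.

Write $I(x,y)=\kl((1+x)/2,(1+y)/2)$ for the relative entropy between two
signs. The Pinsker and chi-square bounds give
\begin{equation}\label{eq:kl}
 \tfrac12(x-y)^2\le I(x,y)\le\frac{(x-y)^2}{1-y^2}.
\end{equation}
For $x\in(-1,1)^r$ with $|P(x)|<g<1$, define $D(x)>0$, $v_j\in(|x_j|,1)$ and
the probability vector $w^*(x)$ by
\begin{equation}\label{eq:root}
 I(|x_j|,v_j)=c_jD(x),\qquad \prod_jv_j=g,\qquad
 w_j^*(x)\propto\frac{c_j(1-v_j^2)}{v_j(v_j-|x_j|)}.
\end{equation}

\begin{proposition}[{\citealp[Theorem 4.1 and Lemma C.2]{ssf}}]
\label{prop:source}
\leavevmode
\begin{enumerate}
\item[(i)] For $x$ as above, $\sum_j(w_j^*(x)/c_j)I(x_j,y_j)\ge D(x)$ whenever
$|P(y)|>g$.
\item[(ii)] There are $g_0,u_0,K>0$ such that, if $g<g_0$, $u\le u_0$,
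$\mu\in\Theta_0$ and $\|x-\mu\|\le u\sqrt{D(\mu)}$, then $|P(x)|<g$ and
\[
 \left|\log\frac{D(x)}{D(\mu)}\right|
 +\max_j\left|\log\frac{w_j^*(x)}{w_j^*(\mu)}\right|\le Ku.
\]
\end{enumerate}
\end{proposition}

We measure an auditor by its worst-case cost ratio
\[
 \Rat=\sup_{\mu\in\Theta_0}\frac{D(\mu)\,\E_\mu C}{L},
\]
and call a family of auditors \emph{efficient} if $\Rat\to1$.

\subsection{Two restrictions on feedback}
A \emph{batch} is a finite, possibly empty, list of queries. It is chosen from
the seed and the earlier batches, and is paid for in full.

A \emph{$B$-batch auditor} is an honest auditor that takes $B$ batches and then
returns or abstains. It must return with probability at least $1-\delta$ at
every point of $\Theta_0$. Abstention is permitted because, away from
$\Theta_0$, there may be no answer that is accurate for all gates. Let
$\Lambda_B^{\rm bat}$ be the infimum of $\Rat$ over this class.

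A \emph{$k$-pilot auditor} is an honest auditor that takes $k$ batches and then
commits to an infinite sequence of tickets, called its \emph{calendar}. It
reads the responses one at a time and may stop at any point. It may reuse the
pilot data and return any real number. The proportions in the calendar may
vary with time, but they cannot react to main-stage responses. Let
$\Lambda_k^{\rm pil}$ be the infimum of $\Rat$ over this class. The case $k=1$
includes every fixed-length pilot followed by a frozen design.

\subsection{A worked example and the chain constants}
Take three tickets and one pilot. At $\mu=0$ the benchmark has order
$Lg^{-2/3}$. An auditor with bounded ratio cannot afford a larger pilot, so it
cannot detect means much smaller than $g^{1/3}L^{-1/2}$. Now compare
\[
 (0,y,a)\quad\text{and}\quad(y,0,a),\qquad g^{1/2}\ll y\ll g^{1/3}L^{-1/2}.
\]
The pilot cannot distinguish these vectors. In each of them, almost all of
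the optimal expenditure goes to the fair ticket. The calendar must serve two
candidates, which suggests a ratio of two. The window for $y$ is nonempty
exactly when $g\ll L^{-3}$. Theorem~\ref{thm:pilot} confirms both the ratio
and the threshold.

The general thresholds are given by the following numbers. For integers
$m,n\ge1$, put $S_0(m,n)=0$ if $m\ge n$ and $S_0(m,n)=\infty$ otherwise. For
$k\ge1$, put
\begin{equation}\label{eq:S}
 S_k(m,n)=\min_{1\le l<m}\frac{m}{m-l}\,\{l+S_{k-1}(l,n)\},
\end{equation}
where an empty minimum is infinite. Unrolling the recursion gives
\begin{equation}\label{eq:chain}
 S_k(r,n)=\min_{r=n_0>n_1>\cdots>n_k\ge n}\ \sum_{i=1}^kn_i\pi_i,
 \qquad \pi_i=\prod_{j=1}^i\frac{n_{j-1}}{n_{j-1}-n_j}.
\end{equation}
In the lower bounds, $n_i$ will count the tickets that still look fair after
$i$ batches. The value is finite exactly when $n\le r-k$. The sum is strictly
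increasing in $n_k$, so a minimizing chain ends at $n$, and the finite values
are strictly increasing in $n$. Two special cases are
\begin{equation}\label{eq:special}
 S_1(r,n)=\frac{rn}{r-n}\quad(n<r),\qquad
 S_{r-1}(r,1)=r!\sum_{j=0}^{r-2}\frac1{j!}.
\end{equation}
Define the \emph{batch exponent} $\chi_B=2/S_B(r,1)$. It is positive for $B<r$
and zero for $B\ge r$.

\section{A scale recursion for polynomial targets}
\label{sec:scale}
Before it can allocate observations, an auditor must learn how accurately the
means need to be known. This step uses only the degree of the target, so we
treat a general polynomial.

Let $f$ be a fixed polynomial of degree $r$ in the means of $p$ tickets. For a
multi-index $\sigma$, write $f_\sigma=\partial^\sigma f/\sigma!$, and set
\[
 J_l(x)=\max_{|\sigma|=l}|f_\sigma(x)|,\qquad
 \omega_x(s)=\max_{1\le l\le r}J_l(x)s^l.
\]
The function $J_r$ is a positive constant, and
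\begin{equation}\label{eq:growth}
 \lambda\,\omega_x(s)\le\omega_x(\lambda s)\le\lambda^r\omega_x(s),
 \qquad\lambda\ge1.
\end{equation}
The \emph{required resolution} $h(x)$ is the unique solution of
$\omega_x(h)=g$.

\begin{lemma}[Stability of the modulus]\label{lem:modulus}
If $s>0$ and $\|x-y\|\le zs$, then
\[
 |f(y)-f(x)|\le K(z+z^r)\,\omega_x(s),\qquad
 \left|\log\frac{\omega_y(s)}{\omega_x(s)}\right|\le K\log(1+z).
\]
\end{lemma}
\begin{proof}
Expand $f_\sigma$ about $x$. Each nonconstant term is a fixed multiple of
$f_{\sigma'}(x)(y-x)^{\sigma'-\sigma}$ with $|\sigma|<|\sigma'|\le r$. Hence
$s^{|\sigma|}|f_\sigma(y)-f_\sigma(x)|\le K(z+z^r)\omega_x(s)$. The case
$\sigma=0$ is the first claim. The other cases give
$\omega_y(s)/\omega_x(s)\le1+K(z+z^r)$, which is at most a fixed power of
$1+z$. Exchanging $x$ and $y$ completes the proof.
\end{proof}

\paragraph{The $(k,n,T)$ recursion.}
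Fix $k\ge1$, $1\le n\le r$ and $T\ge1$. The aim is to reach, in $k$ batches, a
scale at which all Taylor terms of degree at least $n$ are at most about $g$.
Let $s_0\ge1$ be the maximum of $J_l(x)/J_r$ over $1\le l\le r$ and
$x\in[-1,1]^p$. Then $\omega_\mu(s_0)$ equals the known constant
$W_0=J_rs_0^r$ for every $\mu$. For $g<W_0$, put
\[
 A=(W_0/g)^{1/S_k(r,n)},\qquad
 G_{i,l}=\begin{cases}
 gA^{S_{k-i}(l,n)},&S_{k-i}(l,n)<\infty,\\
 \infty,&\text{otherwise},
 \end{cases}
\]
with $A=1$ if $S_k(r,n)=\infty$. For $i=1,\ldots,k$, set
\begin{equation}\label{eq:update}
 s_i=s_{i-1}\min\Bigl\{1,\ \min_{1\le l\le r}(G_{i,l}/W_{i-1})^{1/l}\Bigr\}.
\end{equation}
Batch $i$ takes $\lceil T/s_i^2\rceil$ fresh observations of every ticket. Its
vector of empirical means $\widehat\mu_i$ gives
$W_i=\omega_{\widehat\mu_i}(s_i)$.

For $(k,n)=(r,1)$ the rule is simply
\begin{equation}\label{eq:simple}
 s_i=s_{i-1}\min\{1,g/W_{i-1}\}^{1/(r-i+1)}.
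\end{equation}
It acts as if the modulus had degree $r$, then $r-1$, and so on down to one.
In general, $G_{i,l}$ is the size of a degree-$l$ term that the remaining
batches can still handle. The rule never estimates which degree dominates.
This keeps it Lipschitz in $\log W_{i-1}$ and limits the cost of an inaccurate
batch.

\begin{proposition}[Accuracy and cost of the recursion]\label{prop:scale}
Let $\mu\in[-1,1]^p$, $h=h(\mu)$ and
$Z=\max_{i\le k}\|\widehat\mu_i-\mu\|/s_i$. Then
$\Pp(Z>z)\le2pk\,e^{-Tz^2/2}$, and on every sample path
\begin{equation}\label{eq:terminal}
 J_l(\mu)s_k^l\le(1+Z)^Kg\qquad(n\le l\le r).
\end{equation}
The expected cost of the $k$ batches is at most $KTA^2/h^2$.
\end{proposition}
\begin{proof}
The tail bound is Hoeffding's inequality, applied to each batch conditionally
on the earlier ones. Write $\omega=\omega_\mu$ and $J_l=J_l(\mu)$. Let
$\bar s_i$ be the deterministic sequence with $\bar s_0=s_0$ obtained from
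\eqref{eq:update} by using $\omega(\bar s_{i-1})$ in place of $W_{i-1}$.

\textbf{The exact scales are fine enough.}
For $1\le i\le k$ and every $l$,
\begin{equation}\label{eq:invariant}
 J_l\bar s_i^{\,l}\le\omega(\bar s_{i-1})(\bar s_i/\bar s_{i-1})^l\le G_{i,l}.
\end{equation}
In particular $J_l\bar s_k^{\,l}\le g$ for $l\ge n$. Also
$J_r\bar s_0^{\,r}=W_0\le G_{0,r}$. Thus for every $0\le i\le k$ there is a
degree $m$ such that
\begin{equation}\label{eq:dominant}
 \omega(\bar s_i)=J_m\bar s_i^{\,m}\le G_{i,m}.
\end{equation}

\textbf{The exact scales are affordable.}
We show by induction that $\bar s_i\ge h/A$. It holds for $i=0$ because
$g<W_0$. For $i<k$, put $X=\omega(\bar s_i)/g$. If $X\le1$, then
$\bar s_{i+1}=\bar s_i$. If $X>1$, take $m$ as in \eqref{eq:dominant}. Since
$J_mh^m\le g$, we have $h\le\bar s_iX^{-1/m}$. It therefore suffices to show
that every finite entry of the minimum defining $\bar s_{i+1}/\bar s_i$ is at
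least $X^{-1/m}/A$. This is clear for the entry $1$. For the entry of degree
$l$ it is equivalent to
\[
 X^{1-l/m}\le A^{\,l+S_{k-i-1}(l,n)}.
\]
If $l\ge m$, the left side is at most one. If $l<m$, then \eqref{eq:S} gives
\[
 (1-l/m)\,S_{k-i}(m,n)\le l+S_{k-i-1}(l,n)<\infty,
\]
and \eqref{eq:dominant} gives $X\le A^{S_{k-i}(m,n)}$. The inequality follows.

\textbf{Sampling error.}
Put $d_i=|\log(s_i/\bar s_i)|$, so that $d_0=0$. By \eqref{eq:growth} and
Lemma~\ref{lem:modulus},
\[
 |\log W_i-\log\omega(\bar s_i)|\le rd_i+K\log(1+Z).
\]
The logarithm of the minimum in \eqref{eq:update} is $1$-Lipschitz in
$\log W_{i-1}$. Hence $d_{i+1}\le(r+1)d_i+K\log(1+Z)$, and
\begin{equation}\label{eq:track}
 (1+Z)^{-K}\le s_i/\bar s_i\le(1+Z)^K\qquad(i\le k).
\end{equation}
The bound for $s_i$ uses only the errors of the batches before $i$. Combining
\eqref{eq:track} with \eqref{eq:invariant} proves \eqref{eq:terminal}.
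Since $h\le s_0$, the total cost is at most $KTA^2h^{-2}(1+Z)^K$. Each moment
of $Z$ is bounded uniformly in $T\ge1$, which proves the cost bound.
\end{proof}

\begin{theorem}[The degree bounds the number of batches]\label{thm:poly}
Let $B\ge1$, $g<W_0$ and $\delta<1/4$. There is a $B$-batch estimator such
that, at every $\mu\in[-1,1]^p$,
\[
 \Pp_\mu\{|\widehat f-f(\mu)|>g/2\}\le\delta,\qquad
 \E_\mu C\le Kg^{-\chi_B}\frac{L}{h(\mu)^2}.
\]
Conversely, let $g$ be sufficiently small. Any sequential estimator that is
accurate within $g$ with probability at least $1-\delta$ at every parameter
has $\E_\mu C\ge K^{-1}L/h(\mu)^2$ at every $\mu\in[-a,a]^p$. Thus $r$ batches
are instance-optimal on this cube up to a constant factor.
\end{theorem}
\begin{proof}
Run the $(B,1,T)$ recursion and return $f(\widehat\mu_B)$. By
\eqref{eq:terminal}, $\omega_\mu(s_B)\le(1+Z)^Kg$. Lemma~\ref{lem:modulus}
then bounds the error by $K(Z+Z^r)(1+Z)^Kg$. This is at most $g/2$ when
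$Z\le z_0$, for a fixed $z_0\in(0,1)$. Take $T=2z_0^{-2}\log(2pB/\delta)$ and
note that $A^2=(W_0/g)^{\chi_B}$.

For the converse, equivalence of norms on polynomials of degree at most $r$
gives $\max_{\|x-\mu\|\le s}|f(x)-f(\mu)|\ge\omega_\mu(s)/K$. By
\eqref{eq:growth}, some $x$ with $\|x-\mu\|\le Kh$ has $|f(x)-f(\mu)|\ge3g$.
Since $h\le(g/J_r)^{1/r}$, this $x$ lies in a fixed interior cube for small
$g$. By \eqref{eq:kl}, each query then has relative entropy at most $Kh^2$.
The event $|\widehat f-f(\mu)|\le g$ has probability at least $1-\delta$ under
$\mu$ and at most $\delta$ under $x$. The chain rule and data processing for
the stopped transcript give $Kh^2\E_\mu C\ge\kl(1-\delta,\delta)\ge L/4$.
\end{proof}

\section{The exact price of too few batches}
\label{sec:batch}
From now on $f=P$, so that $p=r$ and $s_0=W_0=1$. We first relate the required
resolution to the information benchmark. We then turn each chain in
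\eqref{eq:chain} into a sequence of instances that affordable batches cannot
separate in time.

\begin{lemma}[Resolution and information]\label{lem:product}
Let $\mu\in\Theta_0$, $h=h(\mu)$ and $D=D(\mu)$. Then
$\omega_\mu(s)=\prod_j\max\{|\mu_j|,s\}$, and the maximum defining
$\omega_\mu(s)$ is attained at $l=\#\{j:|\mu_j|\le s\}$. Uniformly for small
$g$,
\[
 g\le h\le g^{1/r},\qquad D\asymp h^2,\qquad |\mu_j|\,w_j^*(\mu)\le Kh.
\]
If $\mu_j=0$ and $h\le u\min_{i\ne j}|\mu_i|$ with $u\le1$, then
\begin{equation}\label{eq:onefair}
 h=g\Big/\prod_{i\ne j}|\mu_i|,\qquad 2c_jD=h^2\{1+O(u)\}.
\end{equation}
\end{lemma}
\begin{proof}
The number $J_l(\mu)$ is the product of the $r-l$ largest magnitudes, and at
least one magnitude is zero. This gives the formula for $\omega_\mu$, the
range of $h$ and the first part of \eqref{eq:onefair}.

In \eqref{eq:root}, some $v_j$ is at most $g^{1/r}$. The upper bound in
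\eqref{eq:kl} then shows that $D\to0$ uniformly. The lower bound gives
$v_j\le a+o(1)$ for all $j$, and the two together give
$v_j-|\mu_j|\asymp\sqrt D$. Hence $\omega_\mu(\sqrt D)\asymp\prod_jv_j=g$, and
$D\asymp h^2$ by \eqref{eq:growth}. The unnormalized weights have order
$1/(h\max\{|\mu_j|,h\})$, and a fair ticket contributes order $h^{-2}$ to
their sum. This proves the weight bound. Under the last hypothesis,
$v_i=|\mu_i|\{1+O(u)\}$ for $i\ne j$, so $v_j=h\{1+O(u)\}$. Finally use
$c_jD=-\frac12\log(1-v_j^2)$ and $h\le u$.
\end{proof}

\paragraph{A chain of hidden instances.}
Fix a chain $r=n_0>\cdots>n_k\ge1$, put $S=\sum_{i=1}^kn_i\pi_i$, and fix
$0<\alpha\le1/S$. Starting from $t_0=0$ and $R_0=1$, define
\[
 \gamma_i=t_i+R_i/n_i,\qquad t_{i+1}=\gamma_i+\alpha,\qquad
 R_{i+1}=R_i-n_{i+1}(t_{i+1}-t_i).
\]
Then $R_{i+1}=(1-n_{i+1}/n_i)R_i-\alpha n_{i+1}$, and so
\begin{equation}\label{eq:residual}
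 \pi_iR_i=1-\alpha\sum_{j=1}^in_j\pi_j\ge0,\qquad \pi_kR_k=1-\alpha S.
\end{equation}
In particular $t_i\le\gamma_i<t_{i+1}$.

Let $\mu^{(0)}=0$. Obtain $\mu^{(i+1)}$ from $\mu^{(i)}$ by changing
coordinates $n_{i+1}+1,\ldots,n_i$ from zero to $ag^{t_i}$. Each $\mu^{(i)}$
belongs to $\Theta_0$, and exactly its first $n_i$ coordinates vanish. Let
$Q_i$ be the product of the other coordinates. By induction,
$\sum_{j<i}(n_j-n_{j+1})t_j+n_it_i+R_i=1$. Therefore
\begin{equation}\label{eq:Q}
 Q_ig^{n_i\gamma_i}=a^{r-n_i}g,\qquad h(\mu^{(i)})\ge ag^{\gamma_i}.
\end{equation}
The inequality holds because $ag^{\gamma_i}$ is below every nonzero
coordinate, so the modulus at that scale is $a^rg$. One can think of
$g^{t_i}$ as a scale that the first $i$ batches cannot afford to resolve.

\begin{lemma}[Affordable batches leave the next scale hidden]\label{lem:hide}
Suppose that an auditor begins with $k$ batches and satisfies
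$\E_\mu C\le H/h(\mu)^2$ on $\Theta_0$. Let $\mathcal F_i$ be generated by its
seed and its first $i$ batches, and put $\zeta=(Hg^{2\alpha})^{1/3}$. For
sufficiently small $g$, every $i\le k$ and every $x\in[-1,1]^r$ with
$\|x-\mu^{(i)}\|\le a^{-r}g^{t_i}$,
\[
 \sup_{E\in\mathcal F_i}|\Pp_x(E)-\Pp_{\mu^{(i)}}(E)|\le K\zeta.
\]
\end{lemma}
\begin{proof}
For $i=0$ the two laws agree. Assume the claim for some $i<k$. The total
number $N$ of queries in the first $i+1$ batches is
$\mathcal F_i$-measurable. Put $\bar N=\zeta^2g^{-2t_{i+1}}$. Markov's
inequality and \eqref{eq:Q} give
\[
 \Pp_{\mu^{(i)}}(N>\bar N)\le KHg^{-2\gamma_i}/\bar N=K\zeta.
\]
Since $\|\mu^{(i+1)}-\mu^{(i)}\|=ag^{t_i}$, the induction hypothesis yields
$\Pp_{\mu^{(i+1)}}(N>\bar N)\le K\zeta$.

Now let $\|x-\mu^{(i+1)}\|\le a^{-r}g^{t_{i+1}}$. Both vectors lie in a fixed
interior cube, because $t_{i+1}\ge1/r$. Realize each ticket as an infinite
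stream of responses. By \eqref{eq:kl}, the two laws of the first
$\lfloor\bar N\rfloor$ responses of all the streams have relative entropy at
most $K\bar Ng^{2t_{i+1}}=K\zeta^2$. By Pinsker's inequality they can be
coupled to agree outside an event of probability $K\zeta$. Use the same seed
in both runs. If the responses agree and $N\le\bar N$ in the run under
$\mu^{(i+1)}$, then the first $i+1$ batches coincide.
\end{proof}

\begin{theorem}[Exact batch exponents]\label{thm:batch}
For every fixed $B\ge1$, all sufficiently small $g$ and all $\delta<1/4$,
\[
 K^{-1}\max\{1,\ g^{-\chi_B}/L\}\le\Lambda_B^{\rm bat}\le Kg^{-\chi_B}.
\]
At fixed risk, $\Lambda_B^{\rm bat}\asymp g^{-\chi_B}$. This ratio stays
bounded as $g\to0$ if and only if $B\ge r$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.}
Use the estimator of Theorem~\ref{thm:poly}. Return zero if
$|\widehat f|\le g/2$, and abstain otherwise. When the estimation error is at
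most $g/2$, a return implies $|P(\mu)|\le g$, and $P(\mu)=0$ forces a return.
This is therefore a $B$-batch auditor. The cost bound follows from
$D\asymp h^2$.

\textbf{Lower bound.}
Consider any $B$-batch auditor. At $\mu=0$, one of the two events in
\eqref{eq:honest} has probability at least $3/8$. It has probability at most
$\delta$ at one of the vectors $2g^{1/r}(\pm1,1,\ldots,1)$. As in
Theorem~\ref{thm:poly}, this gives
$Kg^{2/r}\E_0C\ge\kl(3/8,\delta)\ge L/K$, and hence $\Rat\ge1/K$.

For $B<r$, take a chain attaining $S=S_B(r,1)$ and set $\alpha=1/S$. Then
$n_B=1$, $R_B=0$ and $\gamma_B=t_B$. Let $x^\pm$ be $\mu^{(B)}$ with its first
coordinate replaced by $\pm a^{-r}g^{t_B}$. By \eqref{eq:Q},
$P(x^\pm)=\pm g/a$. Lemma~\ref{lem:hide} applies with $H=K\Rat L$. Split the
event of a return according to the sign of the answer, and use
\eqref{eq:honest} at $x^+$ and $x^-$. This gives
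\begin{equation}\label{eq:noreturn}
 \Pp_{\mu^{(B)}}(\text{return within $B$ batches})
 \le2\delta+K(\Rat Lg^{\chi_B})^{1/3}.
\end{equation}
The left side is at least $1-\delta$, and $1-3\delta>1/4$. Hence
$\Rat Lg^{\chi_B}\ge1/K$.
\end{proof}

The lower bound uses honesty only through \eqref{eq:honest}, which also holds
for any estimator of $P$ that is accurate within $g$ at risk $\delta$. The
exponent in Theorem~\ref{thm:poly} is therefore the best possible for the
class of polynomials of degree $r$, for every $B$.

\section{Joint limits: the exact price of a limited pilot}
\label{sec:pilot}
Sequential stopping removes the polynomial penalty, because the main stage no
longer needs to know its own length. It must still decide in advance where to
spend. If the pilot leaves $n$ candidates for the fair ticket, dividing the
expenditure equally among them loses a factor $n$. We show that no calendar
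does better, and that \eqref{eq:chain} determines $n$.

\subsection{A policy with at most $n$ remaining candidates}
\label{sec:policy}
Fix $k\ge1$ and $1\le n<r$. For large $L$, put $\kappa=1/\log L$ and
$T=\kappa^{-4r-6}$. The pilot is the $(k,n+1,T)$ recursion. Choose provisional
cost weights $\widehat w$ as follows.
\begin{enumerate}
\item[(a)] If $W_k\le\kappa^{-2r}g$, take $\widehat w=w^*(\widehat\mu_k)$, or
uniform weights if this is undefined.
\item[(b)] Otherwise, take $\widehat w$ uniform on the set $\mathcal U$ of the
$n$ tickets with the smallest $|\widehat\mu_{k,j}|$.
\end{enumerate}
Freeze $w=(1-\kappa)\widehat w+\kappa\mathbf1/r$ and an initial budget
$C_0\ge1$, specified below. At checkpoint $q=0,1,\ldots$, the cumulative
counts of fresh observations are
\[
 N_j(q)=\lceil C_qw_j/c_j\rceil,\qquad C_q=C_0(1+\kappa)^q.
\]
With $\bar\mu(q)$ the vector of their empirical means, form the region
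\begin{equation}\label{eq:region}
 \Bigl\{x:\sum_jN_j(q)I(\bar\mu_j(q),x_j)\le\beta_q\Bigr\},\quad
 \beta_q=\frac{L+\log\{(q+1)(q+2)\}+r\log(2L)}{1-1/L}.
\end{equation}
Stop when all targets compatible with points of this region fit in an interval
of length $2\varepsilon$, and return the midpoint of their range.

\begin{proposition}[{\citealp[Proposition 10.1]{ssf}}]\label{prop:region}
Let $L>1$. Suppose that the positive counts $N_j(q)$ are fixed given the pilot
and that the main observations are fresh. For every $\mu\in[-1,1]^r$, with
probability at least $1-\delta$, the region \eqref{eq:region} contains $\mu$
at every checkpoint.
\end{proposition}

The policy is therefore honest. Its cost at $\mu\in\Theta_0$ is governed by
the largest shortfall of its weights,
\[
 \nu=\max_j\frac{w_j^*(\mu)}{w_j}\in[1,r/\kappa].
\]

\begin{lemma}[Quality of the frozen design]\label{lem:design}
Let $\mathcal E=\{Z\le\kappa^{2r+2}\}$. Then
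$\Pp(\mathcal E^c)\le2rk\,e^{-(\log L)^2/2}$. For large $L$, small $g$ and all
$\mu\in\Theta_0$, on $\mathcal E$ we have
$\nu\le n\,e^{K\kappa^2}/(1-\kappa)$.

If $n=1$, put $\widehat D=D(\widehat\mu_k)$ in case (a), and
$\widehat D=g^2/(2c_j\prod_{i\ne j}\widehat\mu_{k,i}^2)$ in case (b), where
$\mathcal U=\{j\}$. Use $\widehat D=1$ if the formula is undefined. Then
$\widehat D=D(\mu)\{1+O(\kappa^2)\}$ on $\mathcal E$.
\end{lemma}
\begin{proof}
The probability bound follows from Proposition~\ref{prop:scale}. Work on
$\mathcal E$ and write $s=s_k$ and $h=h(\mu)$. By Lemma~\ref{lem:modulus},
$W_k/\omega_\mu(s)\in[1/2,2]$.

In case (a), \eqref{eq:growth} gives $s\le2\kappa^{-2r}h$. Hence
$\|\widehat\mu_k-\mu\|\le2\kappa^2h$, and both claims follow from
Proposition~\ref{prop:source}(ii) and $D\asymp h^2$.

In case (b), $\omega_\mu(s)>\kappa^{-2r}g/2$, so \eqref{eq:growth} gives
$h\le2\kappa^2s$. By \eqref{eq:terminal}, $J_l(\mu)s^l\le2g<\omega_\mu(s)$ for
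every $l>n$. Lemma~\ref{lem:product} then shows that at most $n$ coordinates
have magnitude at most $s$. Let $i\notin\mathcal U$. Some member of
$\mathcal U\cup\{i\}$ has magnitude above $s$, and $i$ has the largest
empirical magnitude in that set. Thus
\[
 |\mu_i|\ge(1-2Z)s\ge s/2\ge h/(4\kappa^2),\qquad
 w_i^*(\mu)\le K\kappa^2\le\kappa/r\le w_i.
\]
For $i\in\mathcal U$ we have $w_i\ge(1-\kappa)/n$ and $w_i^*(\mu)\le1$. This
bounds $\nu$. If $n=1$, the single member of $\mathcal U$ must be fair. The
other magnitudes are estimated with relative error at most $2Z$, and
\eqref{eq:onefair} applies with $u=4\kappa^2$.
\end{proof}

\subsection{The integer law}
\begin{theorem}[Exact cost of $k$ pilot batches]\label{thm:pilot}
Fix $k\ge1$. Let $L\to\infty$ and $g\to0$, with
\[
 \frac{\log(1/g)}{\log L}\to b\in[0,\infty],\qquad \log\log(1/g)=o(L).
\]
Suppose that $2b\ne S_k(r,n)$ for $2\le n\le r-k$. Then
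\begin{equation}\label{eq:law}
 \Lambda_k^{\rm pil}\longrightarrow
 n_*=1+\#\{n:\ 2\le n\le r-k,\ S_k(r,n)<2b\}.
\end{equation}
In particular, the limit is $\max\{1,r-k\}$ for all sufficiently large $b$,
including $b=\infty$.
\end{theorem}

The iterated-logarithm condition is the one in Theorem 10.4 of \citet{ssf}.
Only the upper bound uses it.

\begin{proof}
Write $n=n_*$, and note that $n<r$.

\textbf{Upper bound.}
Use the policy of Section~\ref{sec:policy} with $C_0=1$. If
$S=S_k(r,n+1)$ is infinite, then $A=1$. Otherwise $S>2b$ and
$A^2=L^{2b/S+o(1)}$. In both cases $TA^2=o(L)$, so the expected pilot cost is
$o(L/D)$ by Proposition~\ref{prop:scale}.

Since $\nu\le r/\kappa$ and $D\ge g^2/K$, the quantity $V$ in
Lemma~\ref{lem:main} is at most $K+\log\log L+\log\log(1/g)=o(L)$. That lemma
therefore bounds the conditional expected main cost by $(1+o(1))\nu L/D$,
uniformly over pilot outcomes. By Lemma~\ref{lem:design},
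\[
 \E\nu\le(1+o(1))n+(r/\kappa)\Pp(\mathcal E^c)=n+o(1).
\]
All these bounds are uniform on $\Theta_0$, so $\Rat\le n+o(1)$.

\textbf{Instances that the pilot cannot separate.}
For $n=1$, the lower bound follows from Lemma~\ref{lem:spend} at
$(0,a,\ldots,a)$. Let $n\ge2$. It suffices to consider sequences of $k$-pilot
auditors with $\Rat\le n$. These return almost surely on $\Theta_0$. Take a
chain attaining $S=S_k(r,n)<2b$, and fix $\alpha$ with $1/(2b)<\alpha<1/S$.
Lemma~\ref{lem:hide} applies with $H=KL$, and $\zeta^3=KLg^{2\alpha}\to0$. By
\eqref{eq:residual}, $R_k>0$, so we may fix $t\in(t_k,\gamma_k)$.

Fix $M>1$ and $0<\xi<1/3$. For $j\le n$ and $z\in[1,M]$, obtain $x^{j,z}$
from $\mu^{(k)}$ by setting each of its first $n$ coordinates, except the
$j$th, equal to $g^t(z/c_j)^{1/(2n-2)}$. For small $g$ these vectors belong to
$\Theta_0$ and lie within $g^{t_k}$ of $\mu^{(k)}$. Their laws on
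$\mathcal F_k$ are therefore within $o(1)$ of the law under $\mu^{(k)}$ in
total variation. This and the following error terms are uniform in $j$ and
$z$.

Put $h_0=g/(Q_kg^{(n-1)t})$. By \eqref{eq:Q},
\[
 h_0=a^{n-r}g^{\gamma_k+(n-1)(\gamma_k-t)}=o(g^{\gamma_k}).
\]
Thus $h_0$ is negligible compared with every nonzero coordinate of $x^{j,z}$.
Lemma~\ref{lem:product} gives $h(x^{j,z})=h_0\sqrt{c_j/z}$ and
\begin{equation}\label{eq:gamma}
 L/D(x^{j,z})=(1+o(1))\,\Gamma z,\qquad\Gamma=2L/h_0^2.
\end{equation}

Under $\mu^{(k)}$, the expected pilot cost is at most
$KLg^{-2\gamma_k}=o(\Gamma)$. The pilot cost is $\mathcal F_k$-measurable, so
under $x^{j,z}$ it is at most $\xi\Gamma$ with probability $1-o(1)$. Combine
this with Lemma~\ref{lem:spend} and \eqref{eq:gamma}. With
$\Pp_{x^{j,z}}$-probability $1-o(1)$, the main stage spends at least
$\Gamma'z$ on ticket $j$, where $\Gamma'=(1-3\xi)\Gamma$.

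\textbf{No calendar serves all the candidates.}
Measure main-stage expenditure in units of $\Gamma'$, and regard each query as
being paid for continuously. Let $U_j(u)$ be the amount that the calendar
assigns to ticket $j$ out of its first $u$ units. If the auditor returns
during the pilot, give it an arbitrary calendar. The functions $U_j$ are
nondecreasing and $\mathcal F_k$-measurable, and $\sum_{j\le n}U_j(u)\le u$.
Define
\[
 \tau_j(z)=\int_0^M\mathbf1\{U_j(u)<z\}\,du\in[0,M].
\]
Spending $\Gamma'z$ on ticket $j$ in the main stage forces
$C\ge\Gamma'\tau_j(z)$. Since $\tau_j(z)$ is bounded and
$\mathcal F_k$-measurable, \eqref{eq:gamma} gives
\begin{equation}\label{eq:tau}
 \Rat\ge(1-3\xi)\,\frac{\E_{\mu^{(k)}}\tau_j(z)}{z}-o(1).
\end{equation}
For every calendar, Fubini's theorem and the inequality between harmonic and
arithmetic means give
\begin{align*}
 \frac1n\sum_{j\le n}\int_1^M\frac{\tau_j(z)}{z^2}\,dz
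 &\ge\int_0^M\Bigl\{\frac1n\sum_{j\le n}\frac1{1+U_j(u)}-\frac1M\Bigr\}\,du\\
 &\ge\int_0^M\frac{n}{n+u}\,du-1=n\log(1+M/n)-1.
\end{align*}
Average \eqref{eq:tau} over $j\le n$ uniformly, and over $z\in[1,M]$ with
density $1/(z\log M)$. This yields
\[
 \liminf\Rat\ge(1-3\xi)\,\frac{n\log(1+M/n)-1}{\log M}.
\]
Letting $M\to\infty$ and $\xi\to0$ gives $\liminf\Rat\ge n$.
\end{proof}

After $r-1$ pilot batches, the auditor has learned the budget as well as the
allocation. Its main stage can then almost always be a single batch.

\begin{corollary}[Efficiency in $r$ batches]\label{cor:r}
Let $L\to\infty$ and $g\to0$ at arbitrary rates. There is an $(r-1)$-pilot
auditor with $\Rat\to1$ that returns after $r$ batches with probability
tending to one, uniformly on $\Theta_0$. Conversely, if
$Lg^{\chi_{r-1}}\to0$, every family of honest batched auditors with bounded
$\Rat$ satisfies
\[
 \inf_{\mu\in\Theta_0}\Pp_\mu(\text{\rm return within $r-1$ batches})\to0.
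\]
\end{corollary}
\begin{proof}
Use the policy with $k=r-1$ and $n=1$. Then $A=1$, the expected pilot cost is
$o(L/D)$, and the pilot scales follow \eqref{eq:simple}. Compute one more
scale $s_r$ from that formula, without sampling. The proof of
Proposition~\ref{prop:scale} for $(k,n)=(r,1)$ gives
$\omega_\mu(\bar s_r)\le g$ and $\bar s_r\ge h$, so $\bar s_r=h$. By
\eqref{eq:track}, $s_r/h$ lies between $(1+Z)^{-K}$ and $(1+Z)^K$. Let $C_0$
be the point of $[\kappa L/s_r^2,\ L/(\kappa s_r^2)]$ closest to
$(1+3\kappa)L/\widehat D$.

On $\mathcal E$ this truncation is inactive for large $L$.
Lemma~\ref{lem:design} then gives $C_*\le C_0=(1+o(1))L/D$, with $C_*$ as in
Lemma~\ref{lem:main}. By that lemma, the first checkpoint succeeds with
probability $1-o(1)$, and the conditional expected main cost is at most
$(1+o(1))L/D$.

On every path,
\[
 \max\{C_0,C_*\}\le K\kappa^{-1}(1+Z)^KL/D,\qquad
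 V\le C_*/C_0\le K\kappa^{-2}(1+Z)^K.
\]
The conditional expected main cost is thus at most $K\kappa^{-3}(1+Z)^KL/D$.
By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes at most
$K\kappa^{-3}e^{-(\log L)^2/4}L/D=o(L/D)$. Hence $\limsup\Rat\le1$, and
Lemma~\ref{lem:spend} gives the reverse inequality.

The converse is \eqref{eq:noreturn} with $B=r-1$. The derivation of that
inequality did not restrict what the auditor does after batch $B$.
\end{proof}

\subsection{What the thresholds show}
\begin{table}[ht]
\centering
\caption{Batch exponents and efficiency thresholds. For $g=L^{-b}$, an
efficient $k$-pilot auditor exists if $b$ is below the threshold, and none
exists if $b$ is above it.}\label{tab:values}
\begin{tabular}{cccccccc}
\toprule
&\multicolumn{4}{c}{Exponent $\chi_B$}
&\multicolumn{3}{c}{Threshold $S_k(r,2)/2$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-8}
$r$&$B=1$&$B=2$&$B=3$&$B=4$&$k=1$&$k=2$&$k=3$\\
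\midrule
2&$1$&$0$&$0$&$0$&$\infty$&$\infty$&$\infty$\\
3&$4/3$&$1/6$&$0$&$0$&$3$&$\infty$&$\infty$\\
4&$3/2$&$1/4$&$1/30$&$0$&$2$&$18$&$\infty$\\
5&$8/5$&$3/10$&$4/75$&$1/160$&$5/3$&$45/4$&$100$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} evaluates \eqref{eq:S} for small $r$. For one pilot and
finite $b$ away from the jumps, \eqref{eq:special} and \eqref{eq:law} give the
closed form
\[
 \Lambda_1^{\rm pil}\longrightarrow
 \max\Bigl\{1,\Bigl\lfloor\frac{2br}{2b+r}\Bigr\rfloor\Bigr\}.
\]
With two tickets, Corollary~\ref{cor:r} shows that a single pilot of
$\lceil(\log L)^{14}/g\rceil$ observations per ticket is efficient in every
joint limit. The factor two in Proposition 7.1 of \citet{ssf} can therefore be
removed without a doubling pilot. With three tickets and $b>3$, the same
factor is forced on every fixed pilot.

The last necessary batch has a small exponent: by \eqref{eq:special},
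$\chi_{r-1}\sim2/(e\,r!)$ as $r\to\infty$. In high dimension, the need for all
$r$ batches is thus a statement about extremely fine precision.

\section{Discussion and conclusions}
At cancellation, the feedback needed for efficient certification is bounded by
the number of factors, however small the precision. Below that bound, the
chain constants $S_k(r,n)$ describe two different losses. An auditor that must
fix the size of its last batch pays a power of $1/g$. An auditor that must fix
only its calendar pays the number of tickets that could still be the fair one.

Some cases are left open. Theorem~\ref{thm:pilot} does not determine the limit
when $b$ is exactly at a jump. The two bounds in Theorem~\ref{thm:batch}
differ by at most a factor of order $L$. They give the exact order at fixed
risk and the exact exponent when $\log L=o(\log(1/g))$, but they do not match
for $B<r$ when $L$ is polynomial in $1/g$. The exact constants concern
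cancellation vectors, and all results keep the dimension fixed. Finally,
Theorem~\ref{thm:poly} is sharp over polynomials of a given degree, but an
individual polynomial may have a smaller batch exponent. We have not
characterized that exponent.

\appendix
\section{Stopping-time bounds}
\label{app:stop}
The first lemma adapts the capped likelihood argument of
\citet[Lemma C.1]{ssf}, with the cap placed on a single ticket. The second
bounds the main stage for an arbitrary frozen design and initial budget.

\begin{lemma}[Expenditure on an isolated fair ticket]\label{lem:spend}
Let $L\to\infty$, $g\to0$ and $u\to0$, and fix $0<\xi<1$. Uniformly over
honest auditors and over $\mu\in\Theta_0$ with $\mu_j=0$ and
$h(\mu)\le u\min_{i\ne j}|\mu_i|$,
\[
 \Pp_\mu\{\text{\rm return after spending at most $(1-\xi)L/D(\mu)$ on ticket
 $j$}\}\to0.
\]
\end{lemma}
\begin{proof}
Put $v=(1+\xi/4)h$ and $N=\lfloor(1-\xi)L/(c_jD)\rfloor$. Replace $\mu_j$ by
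$v$ or by $-v$. By \eqref{eq:onefair}, the two resulting products have
opposite signs and magnitude $(1+\xi/4)g$. Moreover, eventually
\[
 NI(0,v)\le(1+o(1))(1-\xi)(1+\xi/4)^2L\le(1-\xi/3)L.
\]
Let $\Sigma_l$ be the sum of the first $l$ responses of ticket $j$. After $l$
such responses, the likelihood ratios of the two alternatives to $\mu$ are
\[
 \exp\{\pm\operatorname{artanh}(v)\Sigma_l-lI(0,v)\}.
\]
Since $Nv^2=O(L)$, Kolmogorov's inequality shows that
$\operatorname{artanh}(v)\max_{l\le N}|\Sigma_l|\le\xi L/6$ outside an event of
$\Pp_\mu$-probability $O(1/L)$. When this bound holds, both ratios are at
least $e^{-(1-\xi/6)L}$ for all $l\le N$. Split the event in the statement
according to the sign of the answer, change measure, and use
\eqref{eq:honest}. Its probability is at most
$2\delta e^{(1-\xi/6)L}+O(1/L)$, which tends to zero.
\end{proof}

\begin{lemma}[Cost of a frozen main stage]\label{lem:main}
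Condition on the pilot of Section~\ref{sec:policy}. For $\mu\in\Theta_0$, put
$D=D(\mu)$ and
\[
 C_*=(1+\kappa)\nu L/D,\qquad V=\log\log(e+C_*/C_0).
\]
As $L\to\infty$ and $g\to0$, uniformly in $\mu$, $w$ and $C_0$, the expected
main cost is at most
\[
 (1+o(1))\max\{C_0,C_*\}+K\nu V/D.
\]
If $C_0\ge C_*$, the auditor returns at the first checkpoint with probability
$1-o(1)$.
\end{lemma}
\begin{proof}
\textbf{Evidence at an accurate checkpoint.}
Call checkpoint $q$ \emph{accurate} if
$\|\bar\mu(q)-\mu\|\le\kappa^2\sqrt D$. Since $w_j\ge\kappa/r$, Hoeffding's
inequality gives
\begin{equation}\label{eq:tail}
 \Pp(q\text{ is not accurate})\le2r\exp(-\kappa^5DC_q/K).
\end{equation}
We always have $N_j(q)\ge C_qw_j^*(\mu)/(\nu c_j)$. At an accurate checkpoint,
apply both parts of Proposition~\ref{prop:source} at the point $\bar\mu(q)$.
Every $y$ with $|P(y)|>g$ then satisfies
\begin{equation}\label{eq:evidence}
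 \sum_jN_j(q)I(\bar\mu_j(q),y_j)\ge e^{-K\kappa^2}C_qD/\nu.
\end{equation}
If the right side exceeds $\beta_q$, zero is accurate throughout the region
and the auditor stops. Suppose that $C_0\ge C_*$. For large $L$, the right
side at $q=0$ is at least $(1+\kappa/2)L$, while $\beta_0\le L+K\log L$.
Together with \eqref{eq:tail}, this proves the last claim.

\textbf{Later checkpoints.}
Let $\bar C=\max\{C_0,C_*\}+4\nu V/D$, and suppose that
$C_q=\lambda C_*\ge\bar C$. Then $\lambda\ge1$ and
$(\lambda-1)(1+\kappa)L\ge4V$. Since $q\le(2/\kappa)\log(C_q/C_0)$,
\[
 q+2\le\frac4\kappa\log(e+\lambda C_*/C_0)
 \le\frac4\kappa(\log\lambda+e^V)\le\frac4\kappa\,\lambda e^V.
\]
Consequently $\beta_q\le L+K\log L+3\log\lambda+3V$. For large $L$, the right
side of \eqref{eq:evidence} is at least
\[
 (1+\kappa/2)L+\tfrac78(\lambda-1)(1+\kappa)L
 \ge L+\kappa L/2+3V+(\lambda-1)L/8>\beta_q.
\]
The auditor has therefore stopped by any accurate checkpoint with
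$C_q\ge\bar C$.

\textbf{Expected cost.}
The first budget that reaches $\bar C$ is at most $(1+\kappa)\bar C$. The cost
through checkpoint $q$ is at most $C_q+\sum_jc_j$. Using \eqref{eq:tail} and
$C_{q+1}\le2C_q$, the expected main cost is at most
\[
 (1+\kappa)\bar C+\sum_jc_j+2r\int_0^\infty e^{-\kappa^5Dy/(2K)}\,dy
 \le(1+\kappa)\bar C+\frac{K}{\kappa^5D}.
\]
The last term is $o(L/D)=o(C_*)$.
\end{proof}

\end{document}
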